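# The Number of Pieces in the Pareto Sets of Generalized Polyhedral-Valued Vector Optimization Problems in Banach Spaces

Claude

*Autonomous unpublished manuscript*

We study a set-valued vector optimization problem in Banach spaces whose feasible graph is the union of $n$ generalized polyhedra, with $N$ faces in total. For a pointed polyhedral ordering cone, He and Kong showed that the Pareto optimal value set $V$ and the Pareto solution set $S$ are finite unions of generalized polyhedra. We determine how many are needed. For each fixed nonzero pointed polyhedral cone in an objective space of dimension $q\ge2$, the worst-case number is $\Theta(N^{q-1}\alpha(N))$ for $V$ and $\Theta(N^q)$ for $S$, where $\alpha$ is the inverse Ackermann function. The worst-case numbers of connected components have the same orders. These statements also hold for the weak Pareto sets if the cone has nonempty interior. When the sum of the image set and the cone is convex, we obtain a bound that is valid for every convex cone, does not depend on the dimensions, and is sharp up to a factor of $4$.

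## 1. Introduction

Let $X$ and $Y$ be Banach spaces, with $Y$ ordered by a convex cone $C$. Given $\Gamma\subset X$ and a multifunction $F:X\rightrightarrows Y$, we are concerned with the problem

$$C-\min F(x)\quad\text{subject to }x\in\Gamma. \tag{SVOP}$$

Write $S$ and $V$ for its Pareto solution set and Pareto optimal value set, and $S_w$ and $V_w$ for their weak counterparts.

For linear problems in Euclidean spaces, the theorem of Arrow, Barankin, and Blackwell [1] describes these sets as connected finite unions of polyhedra. Piecewise linear objectives were treated by Zheng and Yang [2], Yang and Yen [3], and Fang et al. [4], and polyhedral multifunctions by Zheng [5]. He and Kong [6] allowed the graph of $F$ to be a finite union of generalized polyhedra (G-polyhedra), in whose definition strict inequalities may occur. Their structure theorems may be summarized as follows.

**Theorem HK 1** (see [6, Theorems 13 and 17]). *Assume that $C$ is polyhedral and that $\Gamma$ and $\mathrm{Gr}(F)$ are finite unions of G-polyhedra. If $C$ is pointed, then $S$ and $V$ are finite unions of G-polyhedra. If $\mathrm{int}(C)\neq\emptyset$, then so are $S_w$ and $V_w$.*

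**Theorem HK 2** (see [6, Theorems 12 and 15]). *Assume that $F(\Gamma)+C$ is convex. If $\Gamma$ is a G-polyhedron, $\mathrm{Gr}(F)$ is a finite union of G-polyhedra, and $\mathrm{int}(C)\ne\emptyset$, then $S_w$ and $V_w$ are finite unions of G-polyhedra. If $\Gamma$ and $\mathrm{Gr}(F)$ are finite unions of polyhedra and $C$ is pointed and polyhedral, then $S$ and $V$ are finite unions of polyhedra.*

Later, Luan [7] treated piecewise linear problems in locally convex spaces, and Zheng and Yang [8] treated piecewise linear constraints. These structure theorems assert finiteness. To our knowledge, the number of pieces actually needed has not been determined.

Our first aim is to find this number. Suppose that the graph of $F$ over $\Gamma$ is the union of $n$ G-polyhedra whose closures have $N$ nonempty faces in total. If each piece is defined by a bounded number of inequalities, then $N=O(n)$. Fix a polyhedral cone $C$ whose lineality space has codimension $q\ge2$; for a pointed cone this means $\dim Y=q$. Theorem 6 shows that $S$ and $S_w$ are unions of

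$$O\big(N^{q-1}(\mu+\alpha(n))\big)$$

G-polyhedra. Here $\mu\le n$ is the largest number of pieces that share an optimal value, modulo the lineality space. If $C$ is pointed, then $V$ and $V_w$ are unions of only

$$O\big(N^{q-1}\alpha(n)\big)$$

G-polyhedra. The constants do not depend on $X$, and no general position is assumed. Theorem 8 gives a much smaller bound, for an arbitrary convex cone, when $F(\Gamma)+C$ is convex.

Our second aim is to prove that these orders are attained and to measure how disconnected the Pareto sets can be. Theorem 12 does this for every nonzero pointed polyhedral cone in $\mathbb R^q$, $q\ge2$. If the cone has nonempty interior, the factor $\alpha(n)$ is needed even for a continuous piecewise affine function on a box.

The closest quantitative results concern lower envelopes, which correspond to the case where $C$ is a ray. By Hart and Sharir [9] and Wiernik and Sharir [10], the envelope of $n$ segments has $\Theta(n\alpha(n))$ pieces in the worst case. Pach and Sharir [11] and Edelsbrunner [12] obtained the order $n^{q-1}\alpha(n)$ for $(q-1)$-simplices in $\mathbb R^q$. Lemma 5 adapts the divide-and-conquer argument of [11], and the dependence on $\mu$ comes from the sampling method of Clarkson and Shor [13]. Our lower bounds start from [10] and raise the dimension by a product construction, as is done for envelopes. What we add is the passage to general cones, nonclosed and overlapping pieces, and solution sets, together with lower bounds that hold for every covering by convex subsets.

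## 2. Preliminaries

Throughout, $C$ is a convex cone containing $0$, and $l(C):=C\cap(-C)\neq C$. The letter $K$ stands for $C\setminus l(C)$, or for $\mathrm{int}(C)$ when this is nonempty. In both cases,

$$0\notin K,\qquad K+C\subset K,\qquad sK=K\quad(s>0). \tag{1}$$

Put

$$G:=\mathrm{Gr}(F)\cap(\Gamma\times Y),\qquad G_K:=\{(x,y)\in G: y\notin F(\Gamma)+K\},$$

and let $S_K$ and $V_K$ be the projections of $G_K$ to $X$ and $Y$. For $K=C\setminus l(C)$ these are $S$ and $V$, and for $K=\mathrm{int}(C)$ they are $S_w$ and $V_w$.

A *G-polyhedron* of a Banach space is the solution set of finitely many continuous linear equations and inequalities, where each inequality may be strict or weak. It is a *polyhedron* if it can be defined without strict inequalities. We denote by $\kappa(A)$ the least number of G-polyhedra whose union is $A$.

For a polyhedron $Q$, let $\varphi(Q)$ be the number of its nonempty faces, including $Q$. Their relative interiors are the *open faces* of $Q$. Two points lie in the same open face exactly when the same defining inequalities are active at them. Hence, if a nonempty G-polyhedron $P$ is defined by $m$ inequalities and any finite number of equations, then $P$ is a union of open faces of the polyhedron $\mathrm{cl}(P)$, and $\varphi(\mathrm{cl}(P))\le2^m$.

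We always assume that

$$G=\bigcup_{i=1}^nP_i \tag{2}$$

with nonempty G-polyhedra $P_i$ of $X\times Y$, and we set $N:=\sum_{i=1}^n\varphi(\mathrm{cl}(P_i))\ge n$. Such a representation exists whenever $\Gamma$ and $\mathrm{Gr}(F)$ are finite unions of G-polyhedra and $G\ne\emptyset$.

We normalize the inverse Ackermann function so that $\alpha\ge1$. It is nondecreasing, and $\alpha(cs)=O(\alpha(s))$ for each fixed $c$. The next lemma states the two results on it that we use.

**Lemma 1.** (i) (See [9].) *A sequence on at most $s$ symbols with no two equal neighbors and no subsequence $a,b,a,b,a$ with $a\ne b$ has length $O(s\alpha(s))$.*

(ii) (See [10].) *There is $\gamma>0$ with the following property. For each $\nu\ge1$, there are closed nonvertical segments $L_1,\dots,L_\nu$ in the plane, numbers $\xi_1<\dots<\xi_\beta$ with $\beta\ge\gamma\nu\alpha(\nu)$, and indices $i_1,\dots,i_\beta$ with $i_l\ne i_{l+1}$, such that $L_{i_l}$ meets the vertical line at $\xi_l$ strictly below every other segment that meets it. No endpoint of a segment lies on these lines.*

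The next lemma is known; compare [4, 5].

**Lemma 2.** *The projections of a G-polyhedron (resp., polyhedron) of $X\times Y$ to $X$ and $Y$ are G-polyhedra (resp., polyhedra). In particular, $\kappa(S_K)\le\kappa(G_K)$ and $\kappa(V_K)\le\kappa(G_K)$.*

*Proof.* The variable $y$ enters the defining system through finitely many functionals, so it can be replaced by finitely many real parameters. Eliminate them one at a time. A parameter satisfying given lower and upper bounds exists if and only if every lower bound is at most every upper bound, with strict inequality when either bound is strict. The variable $x$ is treated in the same way. □

Let $H$ be a finite family of affine functions on $\mathbb R^d$; repetitions and constant functions are allowed. A *cell* of $H$ is a nonempty set obtained by prescribing the sign ($+$, $0$, or $-$) of every member. The cells are relatively open G-polyhedra, and they partition $\mathbb R^d$.

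**Lemma 3.** *A family of $h$ affine functions on $\mathbb R^d$ has at most $(2h+1)^d$ cells.*

*Proof.* This is clear if $h=0$ or $d=0$. Adding a nonconstant function splits only cells that meet its zero hyperplane, each into at most three parts. By induction, the number of cells is at most $(2h-1)^d+2(2h-1)^{d-1}\le(2h+1)^d$. □

For $B\subset\mathbb R^d\times\mathbb R$, we write $B(u):=\{t:(u,t)\in B\}$. We also put $e:=(0,1)$ and $\rho(u,t):=u$.

**Lemma 4.** *Let $Q$ be a polyhedron of a Banach space $Z$.*

(i) *If $T:Z\to\mathbb R^p$ is continuous and linear, there is a family of at most $p\varphi(Q)$ affine functions on $\mathbb R^p$ such that the image under $T$ of each open face of $Q$ is a union of cells.*

(ii) *If $T:Z\to\mathbb R^d\times\mathbb R$ is continuous and linear, there is a family $H$ of at most $d\varphi(Q)$ affine functions on $\mathbb R^d$ with the following property. Let $P$ be a convex union of open faces of $Q$, let $B=T(P)$, and let $\sigma$ be a cell of $H$. Then $g(u):=\inf B(u)$ is identically $+\infty$, identically $-\infty$, or affine on $\sigma$. In the last case, the infimum is attained for all $u\in\sigma$ or for none.*

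*Proof.* After factoring out the common kernel of $T$ and the functionals defining $Q$, we may assume that $\dim Z<\infty$. For each nonempty face $\Phi$ of $Q$, the set $T(\Phi)$ is a polyhedron and $T(\mathrm{ri}\,\Phi)=\mathrm{ri}\,T(\Phi)$; see [14, Theorems 19.3 and 6.6]. Each face $\Psi$ of $T(\Phi)$ is the image of a face of $Q$, namely $\Phi\cap T^{-1}(\Psi)$.

(i) For each $\Phi$, choose at most $p$ affine functions whose common zero set is $\mathrm{aff}\,T(\Phi)$. Every such affine hull is a union of cells of the resulting family. Suppose that a cell $\sigma$ meets $\mathrm{ri}\,T(\Phi)$. Then $\sigma\subset\mathrm{aff}\,T(\Phi)$. If $\sigma\not\subset\mathrm{ri}\,T(\Phi)$, the convex set $\sigma$ meets a proper face $\Psi$ of $T(\Phi)$, and so $\sigma\subset\mathrm{aff}\,\Psi$. This is impossible, because $\mathrm{aff}\,\Psi$ is disjoint from $\mathrm{ri}\,T(\Phi)$.

(ii) Let $H$ be the family given by (i) for $\rho T$. Consider a face $\Phi$ such that $\mathrm{ri}\,\Phi\subset P$ and $\rho T(\mathrm{ri}\,\Phi)$ meets $\sigma$, and put $\Pi:=T(\Phi)$. Then $\sigma\subset\rho(\mathrm{ri}\,\Pi)$. By [14, Theorem 6.8],

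$$(\mathrm{ri}\,\Pi)(u)=\mathrm{ri}(\Pi(u))\qquad(u\in\sigma).$$

Describe $\Pi$ by finitely many weak inequalities. If none bounds $t$ from below, then $\inf(\mathrm{ri}\,\Pi)(u)=-\infty$ on $\sigma$.

Otherwise, fix $u_0\in\sigma$ and a defining inequality $t\ge\ell(u)$ that is active at $(u_0,\min\Pi(u_0))$. Let $\Psi$ be the face of $\Pi$ on which it is active. The set $\rho(\Psi)$ is a union of cells and contains $u_0$, so it contains $\sigma$. Therefore $\inf(\mathrm{ri}\,\Pi)(u)=\ell(u)$ on $\sigma$. This infimum is attained exactly when $e$ is not parallel to $\mathrm{aff}\,\Pi$, a condition independent of $u$.

Over $\sigma$, the set $B$ is the union of these finitely many sets $\mathrm{ri}\,\Pi$. So, unless $g$ is identically $+\infty$ or identically $-\infty$ on $\sigma$, it is a minimum of finitely many affine functions there, and is thus concave. It is also convex, because $B$ is convex. Hence it is affine.

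Finally, suppose that $g(u_1)$ is attained in $\mathrm{ri}\,\Pi$ for some $u_1\in\sigma$. For the corresponding $\ell$, the affine function $\ell-g$ is nonnegative on the relatively open set $\sigma$ and vanishes at $u_1$. Thus $g=\ell$ on $\sigma$, and the infimum is attained throughout $\sigma$. □

We now turn to the counting lemma. Let $a_1,\dots,a_n:\mathbb R^d\to\mathbb R\cup\{+\infty\}$. Suppose that $H_i$ is a finite family of affine functions such that, on each of its cells, $a_i$ is affine or identically $+\infty$. For $I\subset\{1,\dots,n\}$, let $H_I$ be the disjoint union of the $H_i$ with $i\in I$, and put $w(I):=|I|+|H_I|$.

If $\min_{j\in I}a_j(u)<+\infty$, the least index attaining this minimum is called the *winner of $I$ at $u$*. For a family $H\supset H_I$, let $W(I,H)$ be the number of pairs $(\sigma,i)$, with $\sigma$ a cell of $H$, for which

$$R(\sigma,i):=\{u\in\sigma: i\text{ is the winner of }I\text{ at }u\}$$

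is nonempty. Each nonempty $R(\sigma,i)$ is cut out of $\sigma$ by strict and weak affine inequalities, so it is convex.

**Lemma 5.** *For each $d\ge1$, there is a constant $c_d$ such that, whenever $H\supset H_I$ and $h\ge\max\{|H|,w(I)\}$,*

$$W(I,H)\le c_d\,h^{d-1}\big(h+w(I)\alpha(n)\big). \tag{3}$$

*Proof.* We may assume that $I\neq\emptyset$. Write $w=w(I)$, and argue by induction on $d$.

Let $d=1$ and $s=|I|$. List the zeros of the nonconstant members of $H_I$ in nondecreasing order, with repetitions, and cut the line at every $s$th entry. This gives at most $w/s$ points and at most $2w/s$ open intervals, and each interval contains fewer than $s$ entries.

On one such interval, the finite parts of the $a_i$, $i\in I$, split into at most $3s$ affine pieces, each defined on an interval or a point. Label each point by the piece of its winner, and read the labels of the maximal subintervals of constant label from left to right. At most $3s+1$ maximal subintervals have no winner. Deleting them and merging equal neighbors shortens the list by at most $2(3s+1)$.

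The remaining list has no subsequence $a,b,a,b,a$. Indeed, suppose that these labels occur at $u_1<\dots<u_5$. Both pieces are then defined on $[u_2,u_4]$. On that interval, $b$ is preferred to $a$ exactly when one fixed strict or weak affine inequality holds. It holds at $u_2$ and $u_4$, hence at $u_3$, which is a contradiction.

By Lemma 1(i), the whole line is therefore partitioned into $O(w\alpha(n))$ intervals and points, on each of which the winner is constant or absent. Refining this partition by the cells of $H$ adds at most $2h$ parts. This proves (3) for $d=1$.

Now let $d\ge2$. First consider adding one function $\ell$ to $H$. Each region $R(\sigma,i)$ splits into at most three regions. By convexity, it can split only if $\ell$ is nonconstant and the region meets the hyperplane $\ell=0$. Restrict all functions to this hyperplane. By the induction hypothesis, at most $c_{d-1}h^{d-2}(h+w\alpha(n))$ regions meet it. Adding functions one at a time, we obtain

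$$W(I,H)\le W(I,H_I)+2c_{d-1}h^{d-1}\big(h+w\alpha(n)\big). \tag{4}$$

It remains to show that

$$W(I,H_I)\le b\,w^d\alpha(n),\qquad b:=16c_{d-1}+2\cdot3^d. \tag{5}$$

We use induction on $|I|$, the empty set being trivial. Let $i_0$ be the first index of $I$ at which the partial sums of the weights $1+|H_i|$ exceed $w/2$. Let $I_1$ and $I_2$ be the sets of earlier and later indices, so that $w(I_1),w(I_2)\le w/2$.

A winner of $I$ is also the winner of whichever of $I_1$, $\{i_0\}$, $I_2$ contains it. Apply (4) with $h=w$ to $I_1$ and $I_2$, and Lemma 3 to $\{i_0\}$. This gives

$$\begin{aligned}W(I,H_I)&\le W(I_1,H_I)+W(I_2,H_I)+W(\{i_0\},H_I)\\&\le 2b(w/2)^d\alpha(n)+8c_{d-1}w^d\alpha(n)+(2w+1)^d\\&\le b\,w^d\alpha(n),\end{aligned}$$

where the last step uses $d\ge2$. Now (4) and (5) give (3) with $c_d=b+2c_{d-1}$. □

## 3. The Size of Solution Sets and Optimal Value Sets

We begin with a polyhedral cone $C$. Put $q:=\operatorname{codim}l(C)<\infty$ and $r:=\varphi(C)$. Choose a continuous linear surjection $\pi:Y\to\mathbb R^q$ with kernel $l(C)$.

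Then $D:=\pi(C)$ is a pointed polyhedral cone with $r$ nonempty faces. The set $\widehat K:=\pi(K)$ equals $D\setminus\{0\}$ or $\mathrm{int}(D)$, and $K=\pi^{-1}(\widehat K)$. Define

$$A_i:=\{\pi y:(x,y)\in P_i\},\qquad B_i:=A_i+\widehat K,\qquad M:=\bigcup_{i=1}^nA_i\setminus\bigcup_{j=1}^nB_j.$$

With this notation,

$$G_K=\bigcup_{i=1}^n\{(x,y)\in P_i:\pi y\in M\cap A_i\}. \tag{6}$$

The *multiplicity* of the problem is

$$\mu:=\max_{z\in M}|\{i:z\in A_i\}|\le n,$$

with $\mu:=1$ if $M=\emptyset$. If $q=1$, then $M$ has at most one point and $\kappa(G_K)\le n$. The remaining cases are covered by our main result.

**Theorem 6.** *Let $X$ and $Y$ be Banach spaces, let (2) hold, and let $C$ be polyhedral with $q\ge2$. There is a constant $c(q)$, depending only on $q$, such that the following assertions hold.*

(i) *One has*
$$\max\{\kappa(S_K),\kappa(V_K)\}\le c(q)\,(rN)^{q-1}\big(\mu+\alpha(n)\big).$$

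(ii) *If $C$ is pointed, then*
$$\kappa(V_K)\le c(q)\,(rN)^{q-1}\alpha(n).$$

(iii) *If $\dim A_i\le k$ for all $i$, then*
$$\max\{\kappa(S_K),\kappa(V_K)\}\le n(2qrN+1)^k.$$

*Proof.* Put $d:=q-1$ and $h:=qrN$. Choose coordinates $\mathbb R^q=\mathbb R^d\times\mathbb R$ in which $e\in\widehat K$.

The polyhedron $Q_i:=\mathrm{cl}(P_i)\times D$ has $r\varphi(\mathrm{cl}(P_i))$ nonempty faces. Both $P_i\times\{0\}$ and $P_i\times\widehat K$ are convex unions of its open faces. Their images under $T(x,y,z):=\pi y+z$ are $A_i$ and $B_i$. Let $H_i$ be the family that Lemma 4(ii) provides for $Q_i$ and $T$, and define

$$a_i(u):=\begin{cases}\min A_i(u)&\text{if this minimum exists},\\+\infty&\text{otherwise}.\end{cases}$$

On each cell of $H_i$, the function $a_i$ is affine or identically $+\infty$. Thus Lemma 5 applies. For $I_0:=\{1,\dots,n\}$ and $H:=H_{I_0}$, we have $w(I_0)\le n+drN\le h$.

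Let $(u,t)\in M$. Since $se\in\widehat K$ for $s>0$, no $A_j(u)$ contains a number smaller than $t$. Consequently, for every $j$,

$$a_j(u)\ge t,\quad\text{with equality if and only if }(u,t)\in A_j. \tag{7}$$

We claim that, for each cell $\sigma$ of $H$ and each $i$, the set

$$M(\sigma,i):=M\cap A_i\cap(\sigma\times\mathbb R)$$

is a G-polyhedron. By (7),

$$M(\sigma,i)=\{(u,t)\in\sigma\times\mathbb R:t=a_i(u)\}\cap\bigcap_{j=1}^n\big((\sigma\times\mathbb R)\setminus B_j\big).$$

The first set on the right is a G-polyhedron, possibly empty. Moreover, $B_j+se\subset B_j$ for $s\ge0$. By Lemma 4(ii), the set $(\sigma\times\mathbb R)\setminus B_j$ is therefore empty, equal to $\sigma\times\mathbb R$, or cut out of $\sigma\times\mathbb R$ by one inequality $t<g(u)$ or $t\le g(u)$ with $g$ affine. This proves the claim.

(ii) Let $(u,t)\in M$, and let $\sigma$ be the cell containing $u$. By (7), the winner $i$ of $I_0$ at $u$ exists and satisfies $(u,t)\in M(\sigma,i)$. Hence $M$ is the union of the sets $M(\sigma,i)$ over the pairs counted by $W(I_0,H)$. Lemma 5 gives

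$$\kappa(M)\le2c_dh^d\alpha(n).$$

For pointed $C$, the map $\pi$ is an isomorphism and $V_K=\pi^{-1}(M)$. This proves (ii).

(i) Let $\omega$ be the number of pairs with $M(\sigma,i)\neq\emptyset$. By (6) and the claim, $\kappa(G_K)\le\omega$. Form a random set $I\subset I_0$ by keeping each index independently with probability $1/\mu$.

Fix one of the $\omega$ pairs and a point $(u,t)\in M(\sigma,i)$. At most $\mu$ of the sets $A_j$ contain this point. With probability at least

$$\frac1\mu\Big(1-\frac1\mu\Big)^{\mu-1}\ge\frac1{3\mu},$$

the index $i$ is the only one of their indices that belongs to $I$; for $\mu=1$ the probability is $1$. In this event, (7) shows that $i$ is the winner of $I$ at $u$, so $(\sigma,i)$ is counted by $W(I,H)$.

The expectation of $w(I)$ is at most $h/\mu$. Lemma 5 now yields

$$\frac{\omega}{3\mu}\le\mathbb E\,W(I,H)\le c_dh^{d-1}\Big(h+\frac{h\,\alpha(n)}{\mu}\Big).$$

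Thus $\omega\le3c_dh^d(\mu+\alpha(n))$, and (i) follows from Lemma 2.

(iii) Apply Lemma 4(i) to each $Q_i$. We obtain a family of at most $h$ affine functions on $\mathbb R^q$ for which all the $A_i$ and $B_j$ are unions of cells. Then $M\cap A_i$ is a union of cells contained in $\mathrm{aff}\,A_i$. By Lemma 3, there are at most $(2h+1)^k$ such cells. The assertion follows from (6) and Lemma 2. □

**Remark 7.** Suppose that $\Gamma$ is a finite union of G-polyhedra, on each of which $f:\Gamma\to Y$ is given by a continuous affine map. If $\dim Y=\infty$, the graph of $f$ need not have the form (2); see [8]. However, the graph of $\pi f$ does, and $(\pi f,D)$ has the same solution sets as $(f,C)$. So the bounds on $\kappa(S_K)$ also apply to these problems when $C$ is polyhedral.

Under convexity, the pieces no longer cut one another, and the cone may be arbitrary. The proof combines the familiar argument for efficient faces of a linear problem with Sperner's theorem [15]. That theorem states that a family of subsets of an $m$-element set, none containing another, has at most $\binom m{\lfloor m/2\rfloor}$ members.

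**Theorem 8.** *Let $C$ be any convex cone with $C\neq l(C)$, and suppose that $F(\Gamma)+C$ is convex. Let each $P_i$ in (2) be defined by $m_i$ inequalities and finitely many equations. Then*

$$\max\{\kappa(S_K),\kappa(V_K)\}\le\sum_{i=1}^n\binom{m_i}{\lfloor m_i/2\rfloor}. \tag{8}$$

*If the $P_i$ are polyhedra, the pieces of $S_K$ and $V_K$ can be taken to be polyhedra.*

*Proof.* Put $U:=F(\Gamma)+K$. Convexity of $F(\Gamma)+C$ and (1) give

$$sU+(1-s)F(\Gamma)\subset F(\Gamma)+C+K\subset U\qquad(0<s\le1). \tag{9}$$

For $z\in P_i$, let $J(z)$ be the set of inequalities active at $z$. For a set $J$ of inequalities, let $P_i(J):=\{z\in P_i:J(z)\supset J\}$. This is a G-polyhedron, and it is a polyhedron if $P_i$ is one.

Take $z\in G_K\cap P_i$ and $z'\in P_i(J(z))$. For small $\delta>0$, the point $z'':=z+\delta(z-z')$ lies in $P_i$, and $z$ is a convex combination of $z'$ and $z''$ with positive weights. If the $Y$-component of $z'$ belonged to $U$, then so would that of $z$, by (9). Hence $P_i(J(z))\subset G_K$.

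It follows that $G_K\cap P_i$ is the union of the $P_i(J)$, where $J$ runs over the minimal members of $\{J(z):z\in G_K\cap P_i\}$. Sperner's theorem and Lemma 2 give the result. □

**Proposition 9.** *For all $n\ge1$ and $m\ge3$, there is a problem satisfying the assumptions of Theorem 8, with a pointed polyhedral cone, polyhedra $P_i$, and $m_1=\dots=m_n=m$, such that*

$$\kappa(S)=\kappa(V)\ge\frac n4\binom m{\lfloor m/2\rfloor}.$$

*Proof.* Put $p:=m-2$ and $j:=\lceil p/2\rceil$. Let $C_0\subset\mathbb R^p$ be the cone generated by

$$v_i:=(1,\dots,1)-(j-\tfrac12)e_i\qquad(1\le i\le p),$$

where $e_1,\dots,e_p$ is the standard basis. Each $v_i$ has positive coordinate sum, so $C_0$ is pointed.

For $y\in\mathbb R^p_+$, let $J$ be its set of zero coordinates. If $|J|\ge j$, the sum of the coordinates in $J$ is positive on $C_0\setminus\{0\}$ and is minimized over $\mathbb R^p_+$ at $y$. So $y$ is a Pareto point of $\mathbb R^p_+$. If $|J|<j$, put $v:=\sum_{i\in J}v_i$, or $v:=v_1$ when $J=\emptyset$. The coordinates of $v$ in $J$ are negative, so $y-\delta v\in\mathbb R^p_+$ for small $\delta>0$. Thus the Pareto set $E_0$ of $\mathbb R^p_+$ consists of its points with at least $j$ zero coordinates.

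Let $\Lambda\subset\mathbb R^2$ be the polygonal line with vertices $(-i,i^2)$, $0\le i\le n$. Take $X=Y=\mathbb R^{p+2}$, $F(x)=\{x\}$, $\Gamma=\mathbb R^p_+\times\Lambda$, and $C=C_0\times\mathbb R^2_+$. Then $F(\Gamma)+C$ is convex, each edge of $\Lambda$ gives a piece defined by $m$ inequalities and some equations, and $S=V=E_0\times\Lambda$.

Consider the points $(y,\lambda)\in V$ such that $y\in\{0,1\}^p$ has exactly $j$ zeros and $\lambda$ is the midpoint of an edge. The midpoint of any two distinct such points lies outside $V$. Hence $\kappa(V)\ge n\binom pj$. Two applications of Pascal's rule give $\binom m{\lfloor m/2\rfloor}\le4\binom pj$. □

## 4. Sharpness and Connected Components of Pareto Solution Sets and Pareto Optimal Value Sets

For a pointed polyhedral cone, a polyhedron $\Gamma$, and a $C$-convex objective whose graph is a finite union of polyhedra, $S$ and $V$ are pathwise connected [6, Theorem 20]. In general, Theorem 6 bounds their numbers of connected components, since G-polyhedra are convex. We now prove matching lower bounds.

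In this section, $C\ne\{0\}$ is a pointed polyhedral cone in $Y=\mathbb R^q$, and $d=q-1\ge1$. Choose $e\in C\setminus\{0\}$, taking $e\in\mathrm{int}(C)$ when possible. Use coordinates $(u,t)$ in which $e=(0,1)$ and $t>0$ on $C\setminus\{0\}$. By compactness, there is $\eta>0$ such that

$$\|u\|\le\eta t\qquad((u,t)\in C). \tag{10}$$

For $A\subset\mathbb R^q$, put $\mathrm{Bot}(A):=\{(u,t)\in A:t=\min A(u)\}$. Call $(u_0,t_0)\in A$ *locally supported* if there is an affine function $\ell$ with $\ell(u_0)=t_0$ such that $t\ge\ell(u)$ for all $(u,t)\in A$ with $u$ near $u_0$. Finally, let $J_\varepsilon(u,t):=(u,\varepsilon t)$.

**Lemma 10.** *Let $A$ be bounded, and let $Z$ be a finite set of locally supported points of $A$. For all small $\varepsilon>0$ and each choice of $K$,*

$$J_\varepsilon Z\subset J_\varepsilon A\setminus(J_\varepsilon A+K)\subset J_\varepsilon\mathrm{Bot}(A).$$

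*Proof.* The second inclusion holds because $se\in K$ for $s>0$. For the first, let $(u_0,t_0)\in Z$ and $(u,t)\in A$ satisfy $J_\varepsilon(u_0-u,t_0-t)\in C$. By (10),

$$\|u_0-u\|\le\eta\varepsilon(t_0-t).$$

Since $A$ is bounded, $u$ is as close to $u_0$ as we wish when $\varepsilon$ is small. Hence

$$0\le t_0-t\le\ell(u_0)-\ell(u)\le\|\nabla\ell\|\,\eta\varepsilon(t_0-t).$$

For small $\varepsilon$, this forces $(u,t)=(u_0,t_0)$. □

**Lemma 11.** *Let $\Delta_1,\dots,\Delta_s\subset\mathbb R^q$ be simplices of dimension at most $k$, where $k\ge1$, with repetitions allowed. Let $A$ be their union, and suppose that no point lies in more than $\mu_0$ of them. There are a compact set $\Gamma\subset\mathbb R^k$, a continuous piecewise affine function $f:\Gamma\to\mathbb R^q$, and disjoint simplices $\tau_1,\dots,\tau_s\subset\Gamma$ with the following properties. The function $f$ maps $\tau_i$ affinely onto $\Delta_i$, and the problem with objective $f$ satisfies*

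$$V_K=A\setminus(A+K),\qquad S_K=\bigcup_{i=1}^s\big(\tau_i\cap f^{-1}(V_K)\big), \tag{11}$$

*as well as $N\le3\cdot2^{k+1}k!\,s$ and $\mu\le3k!\,\mu_0$. If $\mathrm{int}(C)\ne\emptyset$, then $\Gamma$ is a box.*

*Proof.* Give the box $[0,3s]\times[0,1]^{k-1}$ the standard triangulation, with $k!$ simplices in each unit cube. Let $\tau_i$ be one of the simplices in $[3i-2,3i-1]\times[0,1]^{k-1}$. Every simplex of the triangulation meets at most one $\tau_i$, and each $\tau_i$ meets at most $3k!$ of the $k$-simplices. Map $\tau_i$ affinely onto $\Delta_i$. If $\mathrm{int}(C)=\emptyset$, take $\Gamma=\bigcup_i\tau_i$; then all assertions are immediate.

Otherwise, let $\Gamma$ be the box. Since $A$ is bounded, a large multiple $z$ of $e$ satisfies $z-A\subset\mathrm{int}(C)$. Send all remaining vertices to $z$, and extend affinely on each simplex. If $x\notin\bigcup_i\tau_i$, then

$$f(x)=a+\theta(z-a)\in A+\mathrm{int}(C)$$

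for some $a\in A$ and $0<\theta\le1$. Hence $f(\Gamma)+K=A+K$, and (11) follows.

Take as pieces the graphs of $f$ over the $3k!\,s$ simplices of dimension $k$. This gives the bound on $N$. By (11), a piece takes a value $v\in V_K$ only if its simplex meets some $\tau_i$ with $v\in\Delta_i$. This gives the bound on $\mu$. □

**Theorem 12.** *Let $C\ne\{0\}$ be a pointed polyhedral cone in $\mathbb R^q$, $q\ge2$. There is a constant $c$, depending only on $q$, such that for every integer $\nu\ge1$ each of the following occurs for some problem with $N\le c\nu$.*

(i) *One has $\mu\le c$, and neither $V_K$ nor $S_K$ is a union of fewer than $\nu^{q-1}\alpha(\nu)/c$ convex sets.*

(ii) *For a prescribed integer $p$ with $1\le p\le\nu$, one has $\mu\le cp$, and $S_K$ has at least $p\nu^{q-1}$ connected components.*

(iii) *For a prescribed integer $k$ with $1\le k\le q-2$, one has $\dim A_i\le k$ for all $i$, and both $V_K$ and $S_K$ have at least $\nu^{k+1}$ connected components.*

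(iv) *The set $V_K$ has at least $\nu^{q-1}\alpha(\nu)/c$ connected components.*

*In* (i)–(iii), *the objective is a continuous piecewise affine function on a compact set, and this set is a box if $\mathrm{int}(C)\neq\emptyset$.*

*Proof.* In each case we construct a bounded set $A$ and a finite set $Z$ of locally supported points, and we take $\varepsilon$ from Lemma 10. In (i)–(iii), the set $A$ is a union of $O(\nu)$ simplices, and we apply Lemma 11 to their images under $J_\varepsilon$. Then

$$J_\varepsilon Z\subset V_K\subset J_\varepsilon\mathrm{Bot}(A). \tag{12}$$

By (11), a connected subset of $S_K$ lies in a single $\tau_i$. So $f$ maps convex subsets of $S_K$ to convex sets and connected subsets to connected sets. As $f(S_K)=V_K$, lower bounds for $V_K$ pass to $S_K$.

Throughout, put $\Xi:=\{\frac12,\frac32,\dots,\nu-\frac12\}$.

(i) Take the segments of Lemma 1(ii) in the $(u_1,t)$-plane. Their stated properties persist under small perturbations and rescaling. We may thus assume that they lie in $[0,1]^2$, that no two are collinear, and that no three have a common point.

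Write $u=(u_1,v)$ with $v\in\mathbb R^{d-1}$. Let $A$ be the union of the prisms

$$\Pi_i:=\{(u_1,v,t):(u_1,t)\in L_i,\ v\in[0,\nu]^{d-1}\}\qquad(1\le i\le\nu)$$

and the *barriers*

$$\{(u_1,v,-1):u_1\in[0,1],\ v\in[0,\nu]^{d-1},\ v_j=s\}\qquad(1\le j\le d-1,\ s=1,\dots,\nu-1).$$

There are no barriers if $d=1$. Divide each of these parallelepipeds into at most $d!$ simplices. Then Lemma 11 applies with $k=d$ and $\mu_0\le q\cdot d!$.

Let $(\xi_l,t_l)$ be the point of $L_{i_l}$ over $\xi_l$, and put

$$Z:=\{(\xi_l,v,t_l):1\le l\le\beta,\ v\in\Xi^{d-1}\}.$$

Over a neighborhood of $(\xi_l,v)$ there is no barrier, and every prism other than $\Pi_{i_l}$ is absent or lies higher by a positive margin. Thus $(\xi_l,v,t_l)$ is locally supported, and $A$ coincides with $\Pi_{i_l}$ near this point.

Suppose that distinct points $z=(\xi_l,v,t_l)$ and $z'=(\xi_{l'},v',t_{l'})$ of $Z$ satisfy $[z,z']\subset\mathrm{Bot}(A)$. If $v\ne v'$, this segment passes directly above a barrier, which is impossible. So $v=v'$, and we may assume that $l<l'$.

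Near its two ends, the segment lies in $\Pi_{i_l}$ and $\Pi_{i_{l'}}$, respectively. Hence $L_{i_l}$ and $L_{i_{l'}}$ are collinear. Therefore $i_l=i_{l'}$, $l+1<l'$, and $[z,z']\subset\Pi_{i_l}$. But then the point of $[z,z']$ with $u_1=\xi_{l+1}$ lies strictly above a point of $\Pi_{i_{l+1}}$, a contradiction.

By (12), a convex subset of $V_K$ contains at most one point of $J_\varepsilon Z$. Since $|Z|=\beta\nu^{d-1}\ge\gamma\nu^d\alpha(\nu)$, assertion (i) follows.

(ii) For $1\le k\le d$, regard

$$\Sigma_k:=\{u\in\mathbb R^k_+:u_1+\dots+u_k\le k\nu\}$$

as a subset of $\mathbb R^d$ by appending zero coordinates. For $1\le j\le k$ and $0<s<\nu$, the section $\Sigma_k(j,s):=\{u\in\Sigma_k:u_j=s\}$ is a $(k-1)$-simplex.

Take $p$ copies of $\Sigma_d\times\{0\}$, together with the simplices $\Sigma_d(j,s)\times\{-1\}$ for $1\le j\le d$ and $s=1,\dots,\nu-1$. Here $\mu_0\le\max\{p,d\}$. The points of $Z:=\Xi^d\times\{0\}$ are locally supported, with $\ell=0$.

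The coordinate $t$ is constant on each connected subset of $A$. Moreover, $\mathrm{Bot}(A)$ has no point $(u,0)$ with some $u_j\in\{1,\dots,\nu-1\}$. So the $\nu^d$ points of $Z$ lie in distinct components of $\mathrm{Bot}(A)$. By (11) and (12), each of the $p$ disjoint simplices $\tau_i$ belonging to the copies contains at least $\nu^d$ components of $S_K$.

(iii) Take the $k$-simplices $\Sigma_{k+1}(k+1,\theta)\times\{0\}$ for $\theta\in\Xi$, and the $k$-simplices $\Sigma_{k+1}(j,s)\times\{-1\}$ for $1\le j\le k$ and $s=1,\dots,\nu-1$. Let $Z$ consist of the points $(u,0)$ with $u\in\Xi^{k+1}\subset\Sigma_{k+1}$. These points are locally supported, with $\ell=0$.

The simplices at height $0$ are disjoint. Within each of them, the points of $Z$ are separated as in (ii). Hence the $\nu^{k+1}$ points of $Z$ lie in distinct components of $\mathrm{Bot}(A)$, and (12) gives the assertion.

(iv) Return to the construction in (i), and color each index $1,\dots,\nu$ red or blue. Call $l$ *good* if $i_l$ is red and either $l=\beta$ or $i_{l+1}$ is blue. Under a uniformly random coloring, each $l$ is good with probability at least $1/4$. Fix a coloring with at least $\beta/4$ good values of $l$.

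Replace each blue prism $\Pi_i$ by the G-polyhedron $\Pi_i+\{se:0<s<1\}$, and keep the red prisms and the barriers. Let $A$ be the new union. Retain in $Z$ only the points for which $l$ is good; they are still locally supported. Take $X=\mathbb R$, $\Gamma=\{0\}$, and $F\equiv J_\varepsilon A$. Then $N\le3^qd\nu$, and (12) holds by Lemma 10.

If $i_l$ is blue and $v\in[0,\nu]^{d-1}$, the nonnegative part of the fiber $A(\xi_l,v)$ has infimum $t_l$, and this infimum is not attained. So $\mathrm{Bot}(A)\cap\{t\ge0\}$ misses the hyperplane $u_1=\xi_l$. Because of the barriers, it also misses the hyperplanes $v_j=s$ for $s=1,\dots,\nu-1$.

Any two points of $Z$ are separated by one of these hyperplanes, and $A$ has no point with $-1<t<0$. The points of $Z$ therefore lie in distinct components of $\mathrm{Bot}(A)$. Thus $V_K$ has at least $\beta\nu^{d-1}/4$ components. □

Parts (i) and (ii) show that both terms in Theorem 6(i) are needed. Part (i) matches Theorem 6(ii), and part (iii) matches Theorem 6(iii) for $1\le k\le q-2$. Combining the two theorems, with $p=\nu$ and $\mu\le n\le N$, gives the following conclusion.

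**Corollary 13.** *Fix a pointed polyhedral cone $C\neq\{0\}$ in $\mathbb R^q$, $q\ge2$. Consider all problems (SVOP), over all Banach spaces $X$, that satisfy (2) with $N\le\nu$. As $\nu\to\infty$, the following assertions hold.*

(i) *The maximum of $\kappa(V)$ and the maximum number of connected components of $V$ are both $\Theta(\nu^{q-1}\alpha(\nu))$.*

(ii) *The maximum of $\kappa(S)$ and the maximum number of connected components of $S$ are both $\Theta(\nu^q)$.*

*If $\mathrm{int}(C)\ne\emptyset$, the same is true of $V_w$ and $S_w$.*

**Remark 14.** The sharpness statements of this section concern a fixed cone; we do not claim that the dependence on $r$ in Theorem 6 is optimal. In Theorem 12, strict inequalities are used only in part (iv). For closed graphs, the factor $\alpha$ is therefore needed in the number of pieces of $V$, but we do not know whether it is needed in the number of its connected components.
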